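# Short Proofs for the Database Layout Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The database layout problem asks how to divide files among disks so as to minimize the transfer and seek time of queries that each read two files. Aggarwal, Feder, Motwani, Panigrahy, and Zhu showed that it can be approximated within $1+\gamma/2$, and that approximation within $\rho\gamma$ is NP-hard for a constant $\rho>0$. Here $\gamma$ is the largest ratio of seek cost to transfer cost on a disk. The long part of their proof is an integrality theorem: when capacities are ignored, any layout can be converted in polynomial time into one that splits no file and has no greater total seek time. We derive this theorem, for arbitrary file sizes and disks, from two short inequalities. We also observe that the hardness result can bypass the theorem altogether, at the cost of a factor of three in $\rho$. As in the original proof, the reduction starts from Petrank's gap theorem for 3-coloring.

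## 1 Introduction

A database system that stores its tables on several disks faces two competing costs. Spreading a table over many disks lets them read it in parallel. But when a query reads two tables together, a disk holding parts of both must move its head back and forth between them. Agrawal, Chaudhuri, Das, and Narasayya [2] proposed a cost model for this trade-off, and Aggarwal, Feder, Motwani, Panigrahy, and Zhu [1] determined its approximability up to a constant factor. The purpose of this paper is to simplify their analysis.

We work in the model of [1]. Files may be divided into arbitrary fractions, and all input numbers are rational.

**Definition 1. [Database Layout Problem]**

INPUT: *Files $i=1,\dots,n$ of sizes $r_i\ge 0$. Disks $j=1,\dots,m$ with transfer costs $\alpha_j>0$, seek costs $\beta_j\ge0$, and capacities $L_j$. A set $Q$ of queries, each a pair $q=(i,i')$ of distinct files with a frequency $\phi(q)\ge0$.*

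OBJECTIVE: *An* assignment *is a nonnegative matrix $x=(x_{ij})$ whose $i$-th row sums to $r_i$. It is* feasible *if its $j$-th column sums to at most $L_j$ for each $j$. Find a feasible assignment minimizing $P(x)=\sum_{q}\phi(q)P_q(x)$, where*
$$P_q(x)=\max_j\big[\alpha_j(x_{ij}+x_{i'j})+\beta_j\min\{x_{ij},x_{i'j}\}\big].$$

Put $\gamma=\max_j\beta_j/\alpha_j$. The main result of [1] is that this problem has a polynomial-time $(1+\gamma/2)$-approximation, and that approximating it within $\rho\gamma$ is NP-hard for some constant $0<\rho<1$. The algorithm is easy to analyze. Most of the work lies in the lower bound, which is deduced from an integrality theorem: in the absence of capacities, splitting files never reduces the total seek time, and any assignment can be made unsplit in polynomial time without increasing that time [1, Theorems 4 and 5]. The proof there chooses an optimum that is extremal for an auxiliary potential and compares two perturbations of it over several classes of queries. A second extremal argument follows, and both are then made algorithmic.

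We prove all of these statements. Our main step is to compare an assignment with the *balanced* assignment that uses the same disks for each file. In a balanced assignment, a query has the same seek time on every disk shared by its two files. This gives two inequalities, each proved in a few lines. First, independent rounding of a balanced assignment loses nothing. Second, seek time is superadditive when a multiple of the balanced assignment is split off. The integrality theorem follows at once. For the lower bound with an unspecified constant, even less is needed: it suffices to move each file to the disk that holds most of it.

Section 2 recalls how to minimize transfer time. Section 3 proves the integrality theorem for seek time. Section 4 gives the two bounds for the combined cost, and Section 5 discusses earlier work and the origins of the ideas used.

## 2 Minimizing Transfer Time

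We begin by separating the two costs.

**Definition 2.** *For a nonnegative matrix $x$ and a query $q=(i,i')$, the* transfer time *and* seek time *of $q$ are*
$$T_q(x)=\max_j\alpha_j(x_{ij}+x_{i'j}),\qquad S_q(x)=\max_j\beta_j\min\{x_{ij},x_{i'j}\}.$$
*The totals are $T(x)=\sum_q\phi(q)T_q(x)$ and $S(x)=\sum_q\phi(q)S_q(x)$.*

**Theorem 1 ([1]).** *If a feasible assignment exists, one minimizing $T$ can be found in polynomial time.*

*Proof.* Minimize $\sum_q\phi(q)t_q$ over feasible $x$, subject to $t_q\ge\alpha_j(x_{ij}+x_{i'j})$ for all $q=(i,i')$ and all $j$. This is a linear program of polynomial size. □

## 3 Minimizing Seek Time

Call an assignment *integral* if it places each file on a single disk. We show that integral assignments suffice to minimize $S$. **Capacities are ignored throughout this section**, as they implicitly are in [1, Section 4]. Otherwise a file might fit on no single disk.

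We may assume that every $\beta_j$ is positive, since otherwise one disk can hold everything at zero seek time. We may also discard empty files and their queries, which incur no seek time.

**Definition 3.** *Let $y$ be a nonnegative $n\times m$ matrix with no zero row, and let $A_i=\{j:y_{ij}>0\}$. The* balanced assignment *$b=b(y)$ is given by*
$$b_{ij}=\begin{cases}h_i/\beta_j,& j\in A_i,\\ 0,&j\notin A_i,\end{cases}\qquad\text{where}\qquad h_i=\frac{r_i}{\sum_{j\in A_i}1/\beta_j}.$$

Row $i$ of $b$ sums to $r_i$, and $\beta_jb_{ij}=h_i$ on all of $A_i$. Hence, for $q=(i,i')$,
$$S_q(b)=\begin{cases}\min\{h_i,h_{i'}\},&A_i\cap A_{i'}\neq\emptyset,\\ 0,&A_i\cap A_{i'}=\emptyset.\end{cases}\tag{1}$$

Our first lemma says that such an assignment can be rounded without loss.

**Lemma 1.** *Let $b$ be balanced. Form an integral assignment $X$ by placing each file $i$, independently, on disk $j$ with probability $p_{ij}=b_{ij}/r_i$. Then $\mathbf E\,S_q(X)\le S_q(b)$ for every query $q$. An integral assignment with total seek time at most $S(b)$ can be found deterministically in polynomial time.*

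*Proof.* Let $q=(i,i')$. If $A_i$ and $A_{i'}$ are disjoint, the two files never meet and $S_q(X)=0$. Otherwise, name the files so that $h_i\le h_{i'}$. Since $\beta_jr_ip_{ij}=\beta_jb_{ij}\le h_i$ for every $j$,
$$\mathbf E\,S_q(X)=\sum_j\beta_j\min\{r_i,r_{i'}\}\,p_{ij}\,p_{i'j}\;\le\;h_i\sum_jp_{i'j}\;=\;h_i\;=\;S_q(b).$$
The first equality also shows that $\mathbf E\,S(X)$ is an explicit affine function of each row of $p$ separately. We can therefore replace the rows, one at a time, by the best of the $m$ unit vectors, without ever increasing this expectation. □

The second lemma compares an arbitrary matrix with its balanced assignment.

**Lemma 2.** *Let $y$ be as in Definition 3 and let $b=b(y)$. If $y=z+\theta b$ with $z\ge0$ and $\theta\ge0$, then for every query $q$,*
$$S_q(y)\ge S_q(z)+\theta\,S_q(b).$$

*Proof.* Let $q=(i,i')$. Disks outside $A_i\cap A_{i'}$ contribute zero to each of the three seek times, so we may assume that this intersection is nonempty. For $j\in A_i\cap A_{i'}$,
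$$\begin{aligned}\beta_j\min\{y_{ij},y_{i'j}\}&=\min\{\beta_jz_{ij}+\theta h_i,\ \beta_jz_{i'j}+\theta h_{i'}\}\\&\ge\beta_j\min\{z_{ij},z_{i'j}\}+\theta\min\{h_i,h_{i'}\}.\end{aligned}$$
By (1), the last term equals $\theta S_q(b)$, which does not depend on $j$. Take the maximum over $j\in A_i\cap A_{i'}$. □

One application of each lemma gives the existence of an integral optimum.

**Theorem 2.** *Without capacities, the minimum of $S$ over all assignments is attained by an integral assignment.*

*Proof.* By compactness, some assignment $x$ minimizes $S$. Let $b=b(x)$. Since $b$ and $x$ have the same support, $x-\theta b\ge0$ for some $0<\theta<1$. Then $x'=(x-\theta b)/(1-\theta)$ is an assignment. Lemma 2, the homogeneity of $S$, and the optimality of $x$ give
$$S(x)\ge(1-\theta)S(x')+\theta S(b)\ge(1-\theta)S(x)+\theta S(b).$$
Thus $S(b)\le S(x)$. Now apply Lemma 1. □

To obtain an algorithm, we take $\theta$ as large as possible and repeat.

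**Theorem 3.** *Without capacities, any rational assignment $x$ can be converted deterministically, in polynomial time, into an integral assignment with total seek time at most $S(x)$.*

*Proof.* Start with $y=x$. While $y\ne0$, let $b=b(y)$ and $\theta=\min\{y_{ij}/b_{ij}:b_{ij}>0\}$, and replace $y$ by $y-\theta b$. Write $b^k$ and $\theta_k$ for the values in round $k$.

After $k$ rounds, $y$ is nonnegative and its $i$-th row sums to $(1-\theta_1-\dots-\theta_k)r_i$. So all rows vanish in the same round, and $b(y)$ is defined until then. Each round makes at least one more entry zero, so there are at most $nm$ rounds. Applying Lemma 2 in each round, we obtain
$$\sum_k\theta_k=1,\qquad x=\sum_k\theta_kb^k,\qquad S_q(x)\ge\sum_k\theta_kS_q(b^k)\quad\text{for all }q.\tag{2}$$
Hence the $b^k$ with the least total seek time satisfies $S(b^k)\le S(x)$. Round it by Lemma 1.

It remains to bound the sizes of the numbers. The entries of $b$ are computed directly from the input and the sets $A_i$, so their length is polynomially bounded, independently of the round. If $\theta$ is attained at entry $(u,v)$, the update is $y_{ij}\leftarrow y_{ij}-y_{uv}\,b_{ij}/b_{uv}$. Each round thus multiplies a common denominator of $y$ by an integer of polynomial length, namely a common denominator of the ratios $b_{ij}/b_{uv}$. As $0\le y\le x$ and there are at most $nm$ rounds, all numbers have polynomial length. □

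The same decomposition handles all queries at once, without knowledge of the workload. This removes the factor 2 from the randomized rounding bound in [1, Lemma 2].

**Corollary 1.** *Without capacities, for every assignment $x$ there is a random integral assignment $X$, with distribution independent of the queries and frequencies, such that $\mathbf E\,S_q(X)\le S_q(x)$ for every pair $q$ of distinct files.*

*Proof.* Choose $b^k$ with probability $\theta_k$ and round it randomly as in Lemma 1. Then use (2). □

We also recover the connection with graph coloring [1, Corollary 2].

**Corollary 2.** *Suppose that there are no capacities and all $m$ disks have seek cost $\beta$. Give each query $q=(i,i')$ the weight $\beta\,\phi(q)\min\{r_i,r_{i'}\}$. Then the minimum total seek time equals the minimum weight of monochromatic queries over all $m$-colorings of the files.*

*Proof.* An integral assignment is an $m$-coloring, and its total seek time is the weight of its monochromatic queries. Apply Theorem 2. □

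## 4 Combining the Two Costs

We now return to the objective $P$, with capacities. The upper bound and its proof are those of [1, Theorem 8].

**Theorem 4.** *Every feasible instance of the Database Layout problem can be approximated within $1+\gamma/2$ in polynomial time.*

*Proof.* Since $\beta_j\min\{x_{ij},x_{i'j}\}\le\frac\gamma2\,\alpha_j(x_{ij}+x_{i'j})$, every assignment satisfies $T(x)\le P(x)\le(1+\gamma/2)T(x)$. Let $x^*$ be given by Theorem 1. For every feasible $x$,
$$P(x^*)\le(1+\gamma/2)T(x^*)\le(1+\gamma/2)T(x)\le(1+\gamma/2)P(x).\qquad\square$$

For a graph $G=(V,E)$, let $\mu(G)$ be the least number of monochromatic edges in a 3-coloring of $V$. Like [1], we use the following result of Petrank [8].

> *There is a constant $0<\delta<1$ such that it is NP-hard to distinguish graphs with $\mu(G)=0$ from graphs with $\mu(G)\ge\delta|E|$.*

The next proof uses nothing from Section 3.

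**Theorem 5.** *There is a constant $0<\rho<1$ such that, for every fixed rational $\gamma\ge1/\rho$, it is NP-hard to approximate the Database Layout problem within $\rho\gamma$. This holds with three identical disks, unit file sizes, unit frequencies, and capacities large enough for any assignment.*

*Proof.* Take $\rho=\delta/3$. Given $G$ with $E\neq\emptyset$, create a file of size 1 for each vertex and a query of frequency 1 for each edge. Use three disks with $\alpha_j=1$, $\beta_j=\gamma$, and $L_j=|V|$.

If $\mu(G)=0$, store the three color classes of a proper coloring on the three disks. Each query then costs 1, so the optimum is at most $|E|$.

Suppose instead that $\mu(G)\ge\delta|E|$, and let $x$ be any assignment. Color each file by a disk holding at least a third of it. Each monochromatic edge has seek time at least $\gamma/3$, so
$$S(x)\ge\gamma\mu(G)/3\ge\rho\gamma|E|.\tag{3}$$
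Moreover $P(x)>S(x)$, because every query has $P_q(x)>0$, and a disk with positive seek time also has positive transfer time.

A $\rho\gamma$-approximation therefore returns a cost of at most $\rho\gamma|E|$ in the first case, and a larger cost in the second. □

The integrality theorem recovers the factor of three, and gives the same constant as the proof of [1, Theorem 9].

**Corollary 3.** *Theorem 5 holds with $\rho=\delta$.*

*Proof.* By Corollary 2, every assignment in the reduction satisfies $S(x)\ge\gamma\mu(G)$. Use this in place of (3). □

Austrin, O'Donnell, Tan, and Wright [3, Theorem 1.1] proved the gap statement above for edge-weighted graphs with any constant $0<\delta<1/17$. Taking the weights as frequencies, the same reduction shows that any $0<\rho<1/17$ is admissible when frequencies are unrestricted.

## 5 Related Work

The closest earlier work is [1], which contains the only previous proof of Theorems 2 and 3 that we know of. The linear program, the upper bound, and the reduction from coloring all come from that paper. So do two ingredients of Section 3. Balanced assignments appear in [1, Lemma 3] as the outcome of the perturbation argument. Independent rounding appears in [1, Lemma 2], where it is applied to arbitrary assignments and loses a factor of 2. That lemma would already give Theorem 5 with $\rho=\delta/2$. Our contribution is Lemma 2, the observation that independent rounding is lossless on balanced assignments, and the resulting proofs of Theorems 2 and 3. We do not revisit the algorithm of [1] for single-file queries, on which its main result does not depend.

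The general tools are classical. Randomized rounding is due to Raghavan and Thompson [10], and we derandomize it by conditional expectations, as in [9]. Rounding to a largest coordinate, used in Theorem 5, is standard. Repeatedly subtracting the largest possible multiple of a structured matrix is the usual way to prove Birkhoff's theorem [4]. Within one row, our procedure is a weighted form of the level-set decomposition behind the Lovász extension [7], which Chekuri and Ene [5] use for rounding in allocation problems. For a different data placement problem, concerning communication cost and also treated through graph partitioning, see [6].
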